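\documentclass[conference, 10pt]{IEEEtran}
\usepackage{amsfonts, amsmath, amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pb}{\bar p}

\title{On the Widest Erasure Threshold and Maximum-Distance Separable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Starting from the work of Kindarji, Cohen and Chabanne, this paper asks how sharp a decoding threshold the minimum distance $d$ can guarantee. For linear codes on the erasure channel, with $d\to\infty$ and a threshold $\theta$ bounded away from $0$ and $1$, we find the optimal bound over all fields, both in the critical window and in the two tails. It is the error curve of a Maximum-Distance Separable (MDS) code of length $d/\theta$. Near the threshold, this improves the Tillich--Z\'emor bound as much as multiplying $d$ by $2\ln(1/\theta)/(1-\theta)>2$.

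In a second part, we show that a code meeting the bound in the critical window must contain an asymptotically MDS subcode of length about $d/\theta$. We then turn to the $q$-ary symmetric channel, for linear codes of positive relative distance. The tail exponents carry over as soon as $q\to\infty$, along with an optimal lower bound on the list size above the threshold. The results on the window carry over when $\ln q\gg\sqrt n\ln n$, where $n$ is the length.
\end{abstract}

\section{Introduction}

In \cite{KCC}, Kindarji \textit{et al.} studied an authentication protocol whose security requires decoding to fail. They used two tools: a general threshold function, which depends only on the minimum distance and on the position of the threshold, and an estimate of this position for MDS codes. We show that the two are linked, because MDS codes are the extremal case of the general problem.

The threshold function comes from Tillich and Z\'emor \cite{TZ}, who built on Margulis \cite{Mar}, Talagrand \cite{Tal}, and Bobkov and G\"otze \cite{BG}. To our knowledge it is still the best published bound for erasures that holds over every field. Its extension to $q$-ary errors is more delicate. Pernice, Sprumont and Wootters \cite{PSW} point out that the proof in \cite{KCC} is incomplete, and obtain a sharp transition for linear codes with $d\gg q^3$.

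The underlying isoperimetric inequalities have also progressed. Keller \cite{Kel} gives a biased Margulis--Talagrand inequality that is tight up to constants. On the uniform cube, Kahn and Park \cite{KP} and Durcik, Ivanisvili and Roos \cite{DIR} prove inequalities that are exact for subcubes. However, when the minimum distance is large, the boundary of the failure region has very small measure, and the extremal sets are different.

Our approach is to exploit this small measure. In Section~\ref{sec:thr} it leads to the asymptotically optimal threshold function. The inequality behind it also records how well one can predict the support of the erased codeword. In Section~\ref{sec:mds} we use this to recover an almost MDS subcode from the error curve alone. We then treat errors over large fields, and find that the threshold function stated in \cite[Theorem 2]{KCC} fails for long Reed--Solomon codes of rate below $1/3$.

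\section{The Optimal Threshold Function}
\label{sec:thr}

An increasing subset of $\{0,\dots,q-1\}^n$, in the sense of \cite{KCC}, depends only on supports. We therefore take $A$ to be an upward closed family of subsets $x$ of $\{1,\dots,n\}$, and write $x_i=1$ when $i\in x$. Under $\mu_p$ the $x_i$ are independent and equal to $1$ with probability $p$. We use the following notation:
\begin{itemize}
\item $K(x)=\{i\in x: x\setminus\{i\}\notin A\}$ for $x\in A$, and $K(x)=\emptyset$ otherwise;
\item $h_A=|K|$ and $\partial A=\{x:h_A(x)>0\}$;
\item $\varphi$ and $\Phi$ are the normal density and distribution function, $\Psi=\varphi\circ\Phi^{-1}$, and $\pb=1-p$.
\end{itemize}
The Margulis--Russo identity reads $p\frac{d}{dp}\mu_p(A)=\int h_A\,d\mu_p$.

We call $A$ \emph{$\Delta$-thick} if it is neither empty nor full and $h_A\ge\Delta$ on $\partial A$. Its threshold $\theta$ is defined by $\mu_\theta(A)=\frac12$, and we put $z(p)=\Phi^{-1}(\mu_p(A))$. The theorem of \cite{TZ}, restated as \cite[Theorem 1]{KCC}, says that every $\Delta$-thick set satisfies
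\begin{equation}
|z(p)|\ge\sqrt{2\Delta}\,\left|\sqrt{-\ln\theta}-\sqrt{-\ln p}\right|.
\label{eq:tz}
\end{equation}

\subsection{A Margulis Inequality for Small Boundaries}

The function $\Psi$ is concave, symmetric about $\frac12$, zero at $0$ and $1$, and satisfies $\Psi\Psi''=-1$. Let $\rho(t)=\Psi(\min(t,\frac12))$, which is concave and non-decreasing.

\begin{lemma}
\label{lem:iso}
Let $A$ be increasing and $\partial A\subset B\subset A$. For $x\in B$, let $\pi_i(x)=\mu_p(i\in K\mid B,x_1,\dots,x_i)$, and put $\Gamma=\int_B\sum_i\pi_i^2\,d\mu_p$. Then $\Gamma\le\int h_A\,d\mu_p$, and
$$\Psi(\mu_p(A))\le\sqrt{\pb\,\mu_p(B)\,\Gamma}+2\rho(\mu_p(B)).$$
\end{lemma}

\begin{IEEEproof}
The first claim follows from $\pi_i^2\le\pi_i$. For the second we use induction on $n$, in the manner of \cite{Tal,BG,TZ}. The case $n=0$ is trivial.

For $j=0,1$, let $A_j,B_j$ be the sections at $x_1=j$. They satisfy the hypothesis. Let $a_j,b_j$ be their measures and $\Gamma_j$ the corresponding integral. Let $a,b$ be the measures of $A,B$, and $y=a_1-a_0$. We have $b_0\le a_0$, and $y\le b_1$ because $A_1\setminus A_0\subset B_1$. Moreover $\Gamma=p(\Gamma_1+y^2/b_1)+\pb\,\Gamma_0$, with $0/0=0$. With $Q=\sqrt{\pb b_1\Gamma_1}$, the Cauchy--Schwarz inequality gives
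$$\sqrt{\pb b\Gamma}\ge p\sqrt{Q^2+\pb y^2}+\pb\sqrt{\pb b_0\Gamma_0}.$$
Define
$$\Psi^*=\frac{\Psi(a)-\pb\Psi(a_0)}p,\qquad \rho^*=\frac{\rho(b)-\pb\rho(b_0)}p,$$
and $T=\Psi^*-2\rho^*$. By the induction hypothesis for $A_0$, it is enough to prove $T\le\sqrt{Q^2+\pb y^2}$. We may assume $T>Q$.

Concavity gives $\rho^*\ge\rho(b_1)\ge\rho(y)$ and $\delta:=\Psi^*-\Psi(a_1)\ge0$. The induction hypothesis for $A_1$ then gives $T-Q\le\delta$.

We next show that $T\le m:=\min(\Psi(a_0),\Psi(a_1))$. Since $\pb b_0\le a_0$ and $\pb b_0+py\le b$,
\begin{align*}
\Psi(a)-\Psi(a_0)&\le\rho(a_0+py)-\rho(a_0)\\
&\le\rho(\pb b_0+py)-\rho(\pb b_0)\le p\rho^*.
\end{align*}
Thus $\Psi^*\le\Psi(a_0)+\rho^*$. By concavity and symmetry, $\Psi(a_0)-\Psi(a_1)\le\Psi(y)\le\rho^*$. Hence $T\le m$.

In particular $m>0$, and $-\Psi''\le1/m$ on $[a_0,a_1]$. Therefore $\delta\le\pb y^2/(2m)$, and finally $T^2-Q^2\le2T\delta\le\pb y^2$.
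\end{IEEEproof}

The last term cannot be dropped, as $A=\{x_1=1\}$ shows for $p=\frac12$. For thick sets it is negligible near the threshold.

\begin{lemma}
\label{lem:slope}
If $A$ is $\Delta$-thick and $\Delta\pb\ge1$, then
$$z'(p)\ge\frac{\sqrt\Delta}{p\sqrt{\pb}}\left(1-2\sqrt{\frac{z(p)^2+\ln(2\pi\Delta\pb)}{\Delta\pb}}\right).$$
\end{lemma}

\begin{IEEEproof}
Let $h=\int h_A\,d\mu_p=pz'\varphi(z)$, so that $\mu_p(\partial A)\le h/\Delta$. We may assume $pz'\le\sqrt{\Delta/\pb}$. Then $\mu_p(\partial A)\le t:=\varphi(z)/\sqrt{\Delta\pb}<\frac12$, and Lemma~\ref{lem:iso} with $B=\partial A$ gives
$$\varphi(z)\le h\sqrt{\pb/\Delta}+2\Psi(t).$$
The number $M=\Psi(t)/t$ is the mean of a standard normal variable $Z$ conditioned on its upper tail of probability $t$. Jensen's inequality gives $e^{M^2}\le\E e^{MZ}/t$, that is, $M^2\le2\ln(1/t)=z^2+\ln(2\pi\Delta\pb)$. It remains to divide by $\varphi(z)$.
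\end{IEEEproof}

\subsection{Far from the Threshold}

Lemma~\ref{lem:slope} loses its accuracy when $|z|$ is of order $\sqrt\Delta$. In that range we look at the deeper layers of $A$. For binary codes, these layers were used by Pfister, Sprumont and Z\'emor \cite{PSZ}.

Let $\nu(x)$ be the least number of elements that must be removed from $x$ to leave $A$. If $A$ is $\Delta$-thick and $\nu(x)=j\ge1$, then
\begin{equation}
|\{i\in x:\nu(x\setminus\{i\})=j-1\}|\ge\Delta+j-1.
\label{eq:rate}
\end{equation}
Indeed, removing $j-1$ suitable elements leads to some $x'\in\partial A$. These elements, and those of $K(x')$, are all counted in \eqref{eq:rate}. By the Margulis--Russo identity,
\begin{equation}
h_j:=p\tfrac d{dp}\mu_p(\nu\ge j)\ge\Delta\,\mu_p(\nu=j)\qquad(j\ge1).
\label{eq:layers}
\end{equation}

For a sequence $G_j\ge0$, write $\E_pG=\int G_{\nu(x)}\,d\mu_p$. Then
\begin{equation}
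p\tfrac d{dp}\E_pG=\sum_{j\ge1}h_j(G_j-G_{j-1}).
\label{eq:der}
\end{equation}
The entropy $\mathrm{Ent}(g)=\E[g\ln g]-\E g\ln\E g$ is at least $-\E g\,\ln\mu_p(g>0)$, by Jensen's inequality. Under a product measure, it is at most the sum of the expected one-coordinate entropies \cite[Chapter 4]{BLM}. The edges between the layers $j-1$ and $j$ have total weight $h_j/p$, so
\begin{equation}
\E_pG\,\ln\frac1{\mu_p(G_\nu>0)}\le\sum_{j\ge1}h_j\,\kappa(G_{j-1},G_j).
\label{eq:ent}
\end{equation}
Here $p\,\kappa(a,b)$ is the entropy of a variable equal to $a$ with probability $\pb$ and to $b$ with probability $p$. One finds $\kappa(0,b)=b\ln\frac1p$, $\kappa(a,0)\le a$, and $\kappa((1-u)b,b)=b\,c_p(u)$ for $u<1$, where
$$c_p(u)=\frac{\pb(1-u)\ln(1-u)-(1-\pb u)\ln(1-\pb u)}p.$$
This function is strictly convex, with $c_p(0)=c_p'(0)=0$.

\begin{lemma}
\label{lem:far}
Consider a sequence of $\Delta$-thick sets $A$ with $\Delta\to\infty$, and fix $0<s<t<1$.
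\begin{enumerate}
\item Let $0<u<u'<1$ and $\lambda(p)=\liminf\frac{-\ln\mu_p(A)}\Delta$. If $\lambda(t)>\max_{p\in[s,t]}c_p(u')$, then $\lambda(s)\ge\lambda(t)+u\ln\frac ts$.
\item Let $u'<u<0$ and $\lambda(p)=\liminf\frac{-\ln(1-\mu_p(A))}\Delta$. If $\lambda(s)>\max_{p\in[s,t]}c_p(u')$, then $\lambda(t)\ge\lambda(s)+|u|\ln\frac ts$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
In both cases we choose sequences $\tilde G\le G$ that agree at $j=0$ and for $j>J$, where $J$ is a large constant. By \eqref{eq:layers},
\begin{equation}
\Delta\,\E_p(G-\tilde G)\le\sum_{j=1}^Jh_j(G_j-\tilde G_j).
\label{eq:diff}
\end{equation}

1) Take $G_0=0$ and $G_j=(1-u)^{\max(J-j,0)}$ for $j\ge1$. Define $\tilde G$ in the same way with $u'$. Eventually $-\ln\mu_p(A)\ge\Delta c_p(u')$ on $[s,t]$. Apply \eqref{eq:ent} to $\tilde G$, divide by $c_p(u')$ and add \eqref{eq:diff}:
$$\Delta\,\E_pG\le\sum_{j=1}^Jh_jG_j+h_1\tilde G_1\frac{\ln(1/p)}{c_p(u')}.$$
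On the other hand, \eqref{eq:der} gives
$$p\tfrac d{dp}\E_pG=u\sum_{j=1}^Jh_jG_j+(1-u)h_1G_1.$$
The ratio $\tilde G_1/G_1$ tends to $0$ as $J\to\infty$. So for some $J$ depending only on $s,t,u,u'$, we have $p\frac d{dp}\ln\E_pG\ge u\Delta$ on $[s,t]$. We integrate, and conclude with $(1-u)^J\mu_p(A)\le\E_pG\le\mu_p(A)$.

2) Take $G_j=(1-u)^{-j}$ for $0\le j\le J$ and $G_j=0$ beyond. Define $\tilde G$ with $u'$. Let $s'=s/(1-1/\Delta)$. Deleting each element with probability $1/\Delta$ turns $\mu_{s'}$ into $\mu_s$, so
\begin{equation}
\mu_{s'}(\nu\le J)\le\Delta^J(1-\mu_s(A)).
\label{eq:thin}
\end{equation}
Hence eventually $-\ln\mu_p(\nu\le J)\ge\Delta c_p(u')$ on $[s',t]$. As before,
\begin{align*}
\Delta\,\E_pG&\le\sum_{j=1}^Jh_jG_j+\frac{h_{J+1}\tilde G_J}{c_p(u')},\\
-p\tfrac d{dp}\E_pG&=|u|\sum_{j=1}^Jh_jG_j+h_{J+1}G_J.
\end{align*}
For $J$ large this gives $-p\frac d{dp}\ln\E_pG\ge|u|\Delta$. Therefore
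$$1-\mu_t(A)\le\E_tG\le(s'/t)^{|u|\Delta}\mu_{s'}(\nu\le J),$$
and \eqref{eq:thin} finishes the proof.
\end{IEEEproof}

\subsection{The Whole Curve}

Let $D_\theta$ be the binary divergence divided by $\theta$:
$$D_\theta(p)=\ln\frac\theta p+\frac{1-\theta}\theta\ln\frac{1-\theta}{1-p}.$$
As $p\to\theta$, we have $D_\theta(p)\sim(p-\theta)^2/(2\theta^2(1-\theta))$.

\begin{thm}
\label{thm:main}
For every $\eta\in(0,\frac12)$ there is a $\Delta_0$ with the following property. Let $A$ be $\Delta$-thick, of any length, with $\Delta\ge\Delta_0$ and $\theta\in[\eta,1-\eta]$. Then
$$\begin{array}{ll}
\mu_p(A)\le\Phi\big(-\sqrt{2(1-\eta)\Delta D_\theta(p)}\big)&\text{for }0<p\le\theta,\\[3pt]
\mu_p(A)\ge\Phi\big(\sqrt{2(1-\eta)\Delta D_\theta(p)}\big)&\text{for }\theta\le p<1.
\end{array}$$
\end{thm}

\begin{IEEEproof}
By compactness, it suffices to take a sequence of sets with $\Delta\to\infty$ and thresholds $\theta_A\to\theta\in(0,1)$, and to show that the bounds eventually hold for all $p$. Fix $\beta\in(1-\eta,1)$ and $\gamma\in(\sqrt\beta,1)$.

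\emph{Near the threshold.} By Lemma~\ref{lem:slope}, there are $\varepsilon,\zeta>0$ such that eventually $z'(p)\ge\gamma\sqrt\Delta/(\theta_A\sqrt{1-\theta_A})$ whenever $|p-\theta_A|\le2\varepsilon$ and $|z(p)|\le\zeta\sqrt\Delta$. So for $|p-\theta_A|\le2\varepsilon$,
$$|z(p)|\ge\sqrt\Delta\,\min\left(\zeta,\frac{\gamma|p-\theta_A|}{\theta_A\sqrt{1-\theta_A}}\right).$$
After shrinking $\varepsilon$, this gives $z(p)^2\ge2\beta\Delta D_{\theta_A}(p)$ on that interval.

\emph{Moving outwards.} Put $\Lambda(p)=-\ln\Phi(-|z(p)|)$ and $\lambda=\liminf\Lambda/\Delta$. On each side of $\theta$, this is the function $\lambda$ of Lemma~\ref{lem:far}. Call $p$ good if $\lambda(p)\ge\beta D_\theta(p)$. The points $\theta\pm\varepsilon$ are good, since $\Lambda\ge z^2/2$.

Let $p\neq\theta$ be good, and let $u_0=(\theta-p)/(\theta\pb)$. Direct computation gives
$$c_p(u_0)=D_\theta(p),\qquad pD_\theta'(p)=-u_0.$$
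By strict convexity, $c_p(\beta u_0)<\beta D_\theta(p)$. Choose $\beta<\tau<\tau'<1$ with $c_p(\tau'u_0)<\beta D_\theta(p)$, and apply Lemma~\ref{lem:far} with $u=\tau u_0$ and $u'=\tau'u_0$. Every $p'$ slightly farther from $\theta$ than $p$ satisfies
$$\lambda(p')\ge\beta D_\theta(p)+\tau|u_0\ln(p'/p)|\ge\beta D_\theta(p').$$
Goodness also passes to limits in the outward direction, because $\lambda$ is non-decreasing in that direction and $D_\theta$ is continuous. Hence every $p$ with $|p-\theta|\ge\varepsilon$ is good.

\emph{Uniformity.} By monotonicity of $\Lambda$, the bound $\Lambda\ge(\beta-o(1))\Delta D_\theta$ is uniform on compact subsets of $\{p\in(0,1):|p-\theta|\ge\varepsilon\}$. For an increasing set, $\ln\mu_p(A)/\ln p$ is non-increasing in $p$; this is \eqref{eq:ent} for the indicator of $A$. Since $D_\theta(p)/\ln\frac1p\to1$ as $p\to0$, the bound is uniform down to $0$. The same argument for the complement of $A$, with $D_\theta(p)/\ln\frac1{\pb}\to\frac{1-\theta}\theta$, makes it uniform up to $1$. Finally, $z^2\sim2\Lambda$ and $D_{\theta_A}\sim D_\theta$ uniformly for $|p-\theta|\ge\varepsilon$.
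\end{IEEEproof}

\begin{rem}
The theorem is asymptotically optimal. Take $A=\{x:|x|\ge\Delta\}$ with $n=\lfloor\Delta/\theta\rfloor$. Its threshold tends to $\theta$, and the binomial tail estimate gives $z(p)^2\sim2\Delta D_\theta(p)$ for each fixed $p\ne\theta$. As $p\to\theta$, the ratio of $2\Delta D_\theta(p)$ to the square of the bound \eqref{eq:tz} tends to $2\ln(1/\theta)/(1-\theta)>2$.
\end{rem}

\section{Extremality of Maximum-Distance Separable Codes}
\label{sec:mds}

In this section $C$ is a linear $[n,k,d]_q$ code, and $C_S$ is the subcode of words supported in $S$. The erasure patterns that cannot be corrected form the increasing set $A_C=\{x:C_x\ne0\}$, for which $\nu(x)=\dim C_x$.

A pattern $x$ lies in $\partial A_C$ exactly when $\dim C_x=1$. In that case $K(x)$ is the support of the word spanning $C_x$. So $A_C$ is $d$-thick, and Theorem~\ref{thm:main} applies to the failure probability $f(p)=\mu_p(A_C)$.

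\subsection{Codes with the Widest Threshold}

\begin{thm}
\label{thm:rigid}
Consider a sequence of linear codes, of any lengths and over any finite fields. Suppose that $d\to\infty$ and that the erasure thresholds $\theta$ stay in a compact subset of $(0,1)$. Put $\sigma=\theta\sqrt{(1-\theta)/d}$.
\begin{enumerate}
\item For fixed $t>0$, we have $f(\theta+t\sigma)\ge\Phi(t)-o(1)$ and $f(\theta-t\sigma)\le\Phi(-t)+o(1)$.
\item For MDS codes, $f(\theta+t\sigma)\to\Phi(t)$ for every real $t$.
\item If $f(\theta+t\sigma)\to\Phi(t)$ for a single $t\ne0$, then there are sets $S$ of coordinates with
$$|S|=d/\theta+o(d),\qquad\dim C_S\ge|S|-d-o(d).$$
In particular $q\to\infty$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Part 1 follows from Theorem~\ref{thm:main}. For an MDS code $A_C=\{x:|x|\ge d\}$, so part 2 is the central limit theorem. We prove part 3 in four steps.

\emph{The erased codeword is predictable.} By the mean value theorem, there is a $p$ between $\theta$ and $\theta+t\sigma$ with $z'(p)\sim1/\sigma$ and $z(p)=O(1)$. At this $p$,
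$$h:=\int h_{A_C}\,d\mu_p\sim\varphi(z)\sqrt{d/\pb}.$$
Let $v=\mu_p(\partial A_C)$, so that $v\le h/d\to0$. Let $\mathbb P$ and $\E$ refer to $\mu_p$ conditioned on $\partial A_C$. Then $\E\sum_i\pi_i=\E|K|=h/v$. Lemma~\ref{lem:iso} gives
$$\E|K|\ge\E\sum_i\pi_i^2\ge(1-o(1))\frac{\varphi(z)^2}{\pb v^2}\sim\frac{(\E|K|)^2}d.$$
Since $|K|\ge d$, it follows that $\E|K|\sim d$, that $v$ is of order $d^{-1/2}$, and that
\begin{equation}
\sum_i\E[\pi_i(1-\pi_i)]\le\varepsilon^2d
\label{eq:pred}
\end{equation}
for some positive $\varepsilon\to0$. This holds, with the same $\varepsilon$, for every ordering of the coordinates.

\emph{Construction of $S$.} For a set $U$ of coordinates, let
$$V_i(U)=\E\,\mathrm{Var}(1_{i\in K}\mid x_i,x_U).$$
Order the coordinates by independent uniform labels in $[0,1]$, and let $U$ consist of those with label below $\varepsilon$. If $i\in U$, all its predecessors are in $U$, so $V_i(U)\le\E[\pi_i(1-\pi_i)]$. Moreover $V_i(U)$ does not depend on whether $i\in U$. By \eqref{eq:pred}, the average over $U$ of $\sum_{i=1}^nV_i(U)$ is thus at most $\varepsilon d$. The average of $\E|K\cap U|$ is $\varepsilon\E|K|$. Fix a $U$ for which both quantities are $o(d)$, and put
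$$S(x_U)=\{i\notin U:\mathbb P(i\in K\mid x_U,x_i=1)\ge\tfrac12\},$$
leaving out $i$ when the conditioning event is empty.

A coordinate $i\notin U$ lies in the symmetric difference of $K$ and $x\cap S(x_U)$ with probability at most $2V_i(U)$. By Markov's inequality, there is $\eta\to0$ such that
$$|K\,\triangle\,(x\cap S(x_U))|\le\eta d\quad\text{and}\quad|K|\le(1+\eta)d$$
on a part of $\partial A_C$ of $\mu_p$-measure at least $v/2$. By averaging, we can fix $x_U$, hence $S$, and then the whole of $T=x\setminus S$, while keeping this measure.

We obtain a family $\mathcal F$ of subsets $X\subset S$ with $\mu_p(\mathcal F)\ge v/2$. For each $X\in\mathcal F$, the code $C_{X\cup T}$ is spanned by one word $c_X$, and:
\begin{itemize}
\item $c_X$ has at most $\eta d$ non-zero entries in $T$;
\item $c_X$ has at most $\eta d$ zeros in $X$;
\item $\big||X|-d\big|\le2\eta d$.
\end{itemize}
The last property and the Chernoff bound force $p|S|=d+o(d)$.

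\emph{Removing $T$.} The code $W=C_{S\cup T}$ has dimension at most $|S|+1$, since imposing zeros on $S\setminus X$ leaves dimension one. Choose $T'\subset T$, with $|T'|\le|S|+1$, such that every word of $W$ vanishing on $T'$ vanishes on $T$.

The set $T'$ has only $e^{o(d)}$ subsets of size at most $\eta d$. So on a subfamily $\mathcal F'$ of measure $e^{-o(d)}$, the support of $c_X$ meets $T'$ in one and the same set $J$. Let $W'$ consist of the words of $W$ that vanish on $T'\setminus J$. It contains $c_X$ for all $X\in\mathcal F'$. Its words that also vanish on $J$ lie in $C_S$, so
$$\dim C_S\ge\dim W'-\eta d.$$

\emph{The dimension of $W'$.} Given $X\subset S$, call $i\in S$ \emph{determined} if every word of $W'$ vanishing on $\{j\in S\setminus X:j<i\}$ vanishes at $i$. At most $\dim W'$ elements of $S\setminus X$ are undetermined. For $X\in\mathcal F'$, the determined coordinates are zeros of $c_X$, so at most $\eta d$ of them lie in $X$.

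Suppose that $\dim W'\le|S|-d-\alpha d$ along a subsequence, for a fixed $\alpha>0$. Then every $X\in\mathcal F'$ has at least $\alpha d/2$ determined coordinates. But whether $i$ is determined depends only on earlier coordinates. Under $\mu_p$, the successive determined coordinates therefore fall in $X$ independently with probability $p$. The Chernoff bound gives $\mu_p(\mathcal F')\le e^{-\Omega(d)}$, a contradiction. This proves the bound on $\dim C_S$.

Finally $\dim C_S\to\infty$, and the Griesmer bound gives $|S|\ge d+d/q+\dim C_S-2$. Hence $q\to\infty$.
\end{IEEEproof}

\subsection{From Erasures to Errors}

On the $q$-ary symmetric channel, the error vector $y$ has support distributed as $\mu_p$ and independent uniform non-zero entries. As in \cite{KCC}, let $P_e(p)$ be the probability that some non-zero codeword is at least as close to $y$ as $0$ is. This event is preserved when a zero entry of $y$ becomes non-zero, so $P_e$ is increasing. Define $p_c$ by $P_e(p_c)=\frac12$.

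Over large alphabets, random errors are known to behave much like erasures; see Rudra and Uurtamo \cite{RU}. We need a version that compares the two curves of the same code. Let $B_r$ be the family of sets that can be brought into $A_C$ by adding at most $r$ elements.

\begin{lemma}
\label{lem:transfer}
For an integer $1\le r<d/2$ and $0<p<p'<1$,
\begin{align}
f(p)\le P_e(p)&\le\mu_p(B_r)+2^n(q-1)^{-r},\label{eq:t1}\\
\mu_p(B_r)&\le(p'-p)^{-r}f(p'),\label{eq:t2}\\
\mu_p(B_r)&\le f(p')+n^{3r}(p/p')^{d-2r}.\label{eq:t3}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $x$ be the support of $y$. Every word of $C_x$ is within distance $|x|$ of $y$, so $f\le P_e$.

Now fix $x\notin B_r$ and a parity-check matrix $H$. In case of error, $Hy=Hy'$ for some $y'\ne y$ whose support $x'$ satisfies $|x'|\le|x|$. Then $x\cup x'\in A_C$, so $|x'\setminus x|>r$, and the columns indexed by $x\cup x'$ have rank at least $|x|+r$. The spans of the columns in $x$ and in $x'$ thus meet in dimension at most $|x|-r$. The columns in $x$ are independent, so $y$ lies in a subspace of $\mathbb F_q^x$ of codimension at least $r$, determined by $x'$. This has probability at most $(q-1)^{-r}$. Summing over $x'$ gives \eqref{eq:t1}.

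Adding each missing element with probability $(p'-p)/\pb$ turns $\mu_p$ into $\mu_{p'}$. This gives \eqref{eq:t2}.

For \eqref{eq:t3}, draw $X'$ from $\mu_{p'}$, and form $X$ by keeping each element with probability $p/p'$. Suppose $X'\notin A_C$. If $X\in B_r$, some minimal support of $C$ has at most $r$ elements outside $X$. It belongs to one of at most $n^r$ codes $C_{X'\cup Y}$ with $|Y|=r$, each of dimension at most $r$. In a code of dimension $s$, a word of minimal support is determined up to a scalar by $s-1$ of its zeros. So there are at most $n^{2r}$ candidate supports. Each has $d-r$ elements in $X'$, of which at least $d-2r$ must be kept. This has probability at most $n^r(p/p')^{d-2r}$.
\end{IEEEproof}

\subsection{Codes over Large Fields}

\begin{thm}
\label{thm:qsc}
Consider a sequence of linear codes with $n\to\infty$, $q\to\infty$, $\liminf d/n>0$ and $p_c\to\theta\in(0,1)$. Fix $p\in(0,1)$.
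\begin{enumerate}
\item If $p<\theta$, then $P_e(p)\le e^{-dD_\theta(p)+o(n)}$. If $p>\theta$, the same bound holds for $1-P_e(p)$.
\item If $p>\theta$, then with probability $1-o(1)$, at least $q^{d(p/\theta-1)-o(n)}$ codewords are no farther from the received word than the sent one.
\item If $\ln q/(\sqrt n\ln n)\to\infty$, then Theorem~\ref{thm:rigid} holds with $P_e$ and $p_c$ in place of $f$ and the erasure threshold.
\end{enumerate}
For MDS codes, the exponents in parts 1 and 2 are attained.
\end{thm}

\begin{IEEEproof}
Take $r=\lceil n/\sqrt{\ln q}\rceil=o(n)$. For fixed $p<p'$, \eqref{eq:t1} and \eqref{eq:t2} give
\begin{equation}
f(p)\le P_e(p)\le e^{o(n)}f(p')+e^{-\omega(n)}.
\label{eq:sand}
\end{equation}
The erasure threshold $\theta_C$ is at least $p_c$. If we could choose $\theta<p<p'<\limsup\theta_C$, then \eqref{eq:tz} and \eqref{eq:sand} would give $P_e(p)\to0$ along a subsequence, which is impossible. Hence $\theta_C\to\theta$. Part 1 follows from Theorem~\ref{thm:main} and \eqref{eq:sand}, by letting $p'$ decrease to $p$.

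For part 2, fix $\beta>0$ and $p'$ with $\theta<p'<p/(1+\beta)$. Delete each element of the error support at rate one during a time $\ln(p/p')$. The result has law $\mu_{p'}$. Suppose $\nu\le\beta d$ at the start. By \eqref{eq:rate}, the time needed to reach $\nu=0$ is dominated by a sum of independent exponential variables with rates $d,\dots,d+\lfloor\beta d\rfloor-1$. This sum tends in probability to $\ln(1+\beta)<\ln(p/p')$. So
$$\mu_p(\nu\le\beta d)\le1-f(p')+o(1)\to0.$$
The $q^\nu$ words supported on the errors give the required list, and $\beta$ is arbitrarily close to $p/\theta-1$.

For part 3, take $r=\lceil n/\ln(q-1)\rceil$ and $\ln(p'/p)=4r\ln n/(d-2r)$, which is $o(n^{-1/2})$. The Cauchy--Schwarz inequality gives $f'(p)\le\sqrt{n/(p\pb)}$. By \eqref{eq:t1} and \eqref{eq:t3}, $P_e-f\to0$ uniformly on compact subsets of $(0,1)$. Thus $f(p_c)\to\frac12$, and Theorem~\ref{thm:main} gives $p_c-\theta_C=o(n^{-1/2})$. The two rescaled curves therefore differ by $o(1)$.

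For an MDS code, $A_C$ and $B_r$ consist of the sets of size at least $d$ and $d-r$. With the first choice of $r$, \eqref{eq:t1} shows that $p_c=d/n+o(1)$, and the binomial tail estimates give equality in part 1. A ball of radius $w\ge d$ contains at most $2^nq^{w-d+1}$ codewords, as one sees by fixing $n-w$ positions of agreement. Taking $w=pn+o(n)$ gives equality in part 2.
\end{IEEEproof}

\begin{rem}
Theorem 2 of \cite{KCC} implies, for $p\ge p_c$,
$$-\ln(1-P_e(p))\ge\frac d2\Big(\sqrt{-\ln(1-p)}-\sqrt{-\ln(1-p_c)}\Big)^2.$$
For Reed--Solomon codes of fixed rate $1-\theta$, the left side is $dD_\theta(p)+o(n)$. As $p\to1$, we have $D_\theta(p)\sim\frac{1-\theta}\theta\ln\frac1{1-p}$. That theorem is therefore false for long Reed--Solomon codes of any fixed rate in $(0,\frac13)$, at every fixed $p$ close enough to $1$.
\end{rem}

\subsection{Numerical Application}

The example of \cite{KCC} is a $[2048,256,1793]$ Reed--Solomon code. Its erasure threshold is close to $7/8$, and the slope of $f$ there is about $54.6$.

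Consider any linear code with $d=1793$ and erasure threshold $\theta=7/8$. The bound \eqref{eq:tz} guarantees a slope of about $37.4$. With $h=\theta f'(\theta)$, Lemma~\ref{lem:iso} gives
$$\varphi(0)\le h\sqrt{(1-\theta)/d}+2\rho(h/d),$$
which forces $f'(\theta)>41$. So there is already a gain at this distance, although the correction term still takes much of it.

\section{Conclusion}

The initial question was how far the threshold function of \cite{KCC} can be improved. For erasures, with large distance and a threshold away from $0$ and $1$, it can be improved up to the curve of an MDS code and no further. Reaching this limit in the critical window requires an asymptotically MDS subcode, and hence a growing field.

For errors over growing fields, among linear codes with the same threshold and the same distance, linear in the length, MDS codes have the smallest exponents for the tails and for the list size. In this asymptotic sense they are the least favourable choice for a protocol that needs decoding to fail. We have not determined the optimal constant for a fixed field, nor the optimal window for errors when $\ln q=O(\sqrt n\ln n)$.

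\end{document}
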